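\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tot}{sum}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\spn}{span}

\title{Unconditional Bounds for the Active-Set Method\\ in Box-Constrained Almost-Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

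\begin{document}
\maketitle

\begin{abstract}
We consider maximizing $|\ell_1(x)|^{1+\eps}+\dots+|\ell_k(x)|^{1+\eps}+c^\top x$, with $k\ge1$ affine functions $\ell_j$ and $\eps\in(0,1]$, over the cube $[0,1]^d$ cut by $m\ge0$ linear equations.
We prove that, for fixed $k$ and $m$, the active-set method needs $\Omega(d^{k+m})$ iterations in the worst case under every pivot rule.
On nondegenerate instances, a suitable pivot rule matches this bound when the method starts at a shadow vertex, such as a maximizer of $c^\top x$.
For arbitrary starting vertices, the bound is tight if $m=0$, and tight up to a factor $O(d)$ otherwise.
In particular, maximizing a convex quadratic of fixed rank $k$ over the hypercube takes $\Theta(d^k)$ iterations in the worst case under the best pivot rule, and the number is exponential if the rank is unrestricted.
Earlier lower bounds for all pivot rules used either a non-convex objective [IPCO 2025] or a deformed cube [SODA 2026].

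The lower bound rests on two constructions, each of which raises the exponent by one.
The first uses a single equation to fold a polygonal parabola arbitrarily many times.
The second uses a single square in the objective to send the method back and forth along a given path.
\end{abstract}

\section{Introduction}

A lower bound for all pivot rules shows that an algorithm can be slow, but it does not say which feature of the instance is responsible.
We study this question for the active-set method in convex maximization with bounded variables.
Two numbers turn out to matter: the number of nonlinear terms in the objective, and the number of constraints other than bounds.
They enter the exponent of our bounds only through their sum.

The active-set method extends the simplex method to nonlinear objectives.
It keeps a set of tight constraints and changes this set one element at a time, with all choices left to a \emph{pivot rule}.
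Problems in which almost all constraints are bounds are a standard application.
Examples are box-constrained quadratic programs~\cite{MT91} and the training of support vector machines, which involves bounds and one equation~\cite{Sch06}.

We consider programs of the form
\begin{equation}\tag{$\mathrm{LP}_{\eps,k,m}$}\label{eq:LP}
\max\ \sum_{j=1}^k|\ell_j(x)|^{1+\eps}+c^\top x\quad\text{subject to}\quad x\in[0,1]^d,\ Bx=b,
\end{equation}
where $\eps\in(0,1]$, the functions $\ell_1,\dots,\ell_k$ are affine, and $B\in\R^{m\times d}$ has rank $m$.
The goal is to find a Karush--Kuhn--Tucker (KKT) point.
For $\eps=1$, the objectives are the convex quadratics whose Hessian has rank at most $k$.
We call the feasible region a \emph{slice} with $m$ equations.
A slice is \emph{nondegenerate} if each of its vertices has exactly $m$ coordinates in $(0,1)$.
The hypercube is the nondegenerate slice with $m=0$.

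Disser and Mosis~\cite{DM25} showed that, under every pivot rule, the active-set method can be made to visit all $2^d$ vertices of the hypercube.
Their objective is a non-convex polynomial whose degree grows linearly with $d$.
Bach, Disser, Huiberts, and Mosis~\cite{BDHM26} obtained the same number of iterations with the convex objective $(x_1)^{1+\eps}+c^\top x$, which has a single nonlinear term.
In exchange, they replaced the hypercube by a deformed cube with linearly many general constraints.
It is natural to ask whether the two results can be combined.
Is one nonlinear term enough on the hypercube itself, or after adding a few constraints? If not, how many terms are needed?

\subsection*{Our results}

Every gradient of the objective of~\eqref{eq:LP} lies in the affine space
\begin{equation}\label{eq:G}
\cG\coloneqq c+\spn\{\nabla\ell_1,\dots,\nabla\ell_k\}.
\end{equation}
We call a vertex a \emph{shadow vertex} if it maximizes $r^\top x$ over the feasible region for some $r\in\cG$.
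For instance, the optimal vertices of the linear program obtained by deleting the nonlinear terms are shadow vertices, and so are the optimal vertices of any linearization.

Our main result is a lower bound for all pivot rules and all $k\ge1$ and $m\ge0$.

\begin{theorem}[Theorem~\ref{thm:lower}]\label{thm:intro-lower}
Let $k\ge1$, $m\ge0$, and $d$ be integers with $q\coloneqq\lfloor (d+1)/(3k+m-2)\rfloor\ge2$.
For every $\eps\in(0,1]$, there is an instance of~\eqref{eq:LP} over a nondegenerate slice on which the active-set method, started at a certain shadow vertex, needs at least $q^{k+m}-1$ iterations under every pivot rule.
\end{theorem}

For $k=1$ and $d=2m+1$, this gives $2^{m+1}-1$ iterations on a polytope of dimension $m+1$, which is the bound of~\cite{BDHM26}.

Our second result limits how far any lower bound of this kind can go.
It allows an arbitrary convex function of $\ell_1,\dots,\ell_k$.
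We write $\Phi_k(n)\coloneqq\sum_{i=0}^k\binom ni$.

\begin{theorem}[Theorem~\ref{thm:upper}]\label{thm:intro-upper}
Let $g\colon\R^k\to\R$ be convex and continuously differentiable, and consider maximizing $g(\ell_1(x),\dots,\ell_k(x))+c^\top x$ over a nondegenerate slice of $[0,1]^d$ with $m$ equations.
Under a suitable pivot rule, the number of iterations of the active-set method is less than
\begin{enumerate}
\item $\binom dm\Phi_k(d-m)$, if it starts at a shadow vertex;
\item $\binom dm\Phi_{k+1}(d-m)$, if it starts at any vertex;
\item $d+2^k\Phi_k(d)$, if it starts at any vertex, $m=0$, and $g$ is a sum of univariate convex functions.
\end{enumerate}
\end{theorem}

Throughout, we count iterations only, and we make no claim about the time a rule spends on each choice.
The two theorems together show that a nonlinear term and a linear equation have the same effect on the worst case, as long as one nonlinear term is present.

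\begin{corollary}\label{cor:tradeoff}
Let $\eps\in(0,1]$, $k\ge1$, and $s\coloneqq k+m\le d/6$.
On nondegenerate instances of~\eqref{eq:LP} started at shadow vertices, the worst-case number of iterations under the best pivot rule lies between
\[
\Bigl(\frac{d}{6s}\Bigr)^{s}-1\qquad\text{and}\qquad\Bigl(\frac{2ed}{s}\Bigr)^{s}.
\]
For shadow starting vertices, and also for arbitrary ones, this number is polynomially bounded in $d$ if and only if $s$ is bounded as $d$ grows.
\end{corollary}

On the hypercube, the answer is sharp with no restriction on the starting vertex.

\begin{corollary}\label{cor:cube}
Fix $k\ge1$.
For maximizing a convex quadratic with a Hessian of rank at most $k$ over $[0,1]^d$, the best pivot rule needs $\Theta(d^k)$ iterations from the worst starting vertex of the worst instance.
If the rank is unrestricted, there is an instance with a starting vertex from which every pivot rule needs at least $3^{\lfloor(d+7)/9\rfloor}-1$ iterations.
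\end{corollary}

Thus an exponential lower bound holds for convex quadratics on the undeformed hypercube, although with a smaller base than in~\cite{BDHM26,DM25}.
It cannot hold there with one nonlinear term, or with any fixed number of them.

One ingredient of the proof is an extended formulation of a polygonal parabola that consists of bounds and few equations.

\begin{theorem}[Theorem~\ref{thm:parabola}]\label{thm:intro-parabola}
For all integers $q\ge2$ and $m\ge0$, there is a nondegenerate slice of $[0,1]^{(m+1)q-1}$ with $m$ equations that has an affine image in $\R^2$ whose lower boundary is the polygonal path through the points $(\xi,\xi^2)$, $\xi\in\{\frac12,\frac32,\dots,q^{m+1}-\frac12\}$.
\end{theorem}

\subsection*{Further related work}

Exponential lower bounds for every improving sequence of single flips are known in binary quadratic optimization, from Sch\"affer and Yannakakis~\cite{SY91} and from an elementary construction of Papp~\cite{Papp}.
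They apply to the active-set method on the hypercube if the objective is taken to be multilinear.
However, a multilinear quadratic is convex only if it is affine.
Adding a large multiple of $\sum_i(x_i^2-x_i)$ makes it convex without changing its values at the vertices, but this destroys the improving directions.
We are not aware of earlier bounds for all pivot rules in terms of the rank.

Extended formulations of logarithmic size for equally spaced points on a parabola were given by Bogomolov et al.~\cite{BFMP15}, using reflections, and in~\cite{BDHM26}, using the deformed products of Amenta and Ziegler~\cite{AZ99}.
Our formulation is also a deformed product, and its factors are slices of cubes.
A planar image of a slice with $m$ equations is a planar section of a zonotope of dimension at most $m+2$.
R\"orig, Witte, and Ziegler~\cite{RWZ09} constructed such sections with $\Omega(d^{m+1})$ vertices for fixed $m$.
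What Theorem~\ref{thm:intro-parabola} adds is the equal spacing on a parabola, which we need in order to use a quadratic objective.

We take two ideas directly from~\cite{BDHM26}.
One is to force the method along a parabola by slightly tilting a quadratic that vanishes on it.
The other is to pass from $\eps=1$ to $\eps<1$ by compressing the instance.
Running a smaller instance alternately forward and backward goes back to Klee and Minty~\cite{KM72}.

The pivot rule behind Theorem~\ref{thm:intro-upper} is a variant of the shadow vertex rule of Gass and Saaty~\cite{GS55}.
Counting shadow vertices by means of a hyperplane arrangement is the basis of the polynomial algorithms for \emph{global} convex maximization in fixed rank by Allemand et al.~\cite{AFLS01} and by Onn and Rothblum~\cite{OR04}.
Theorem~\ref{thm:intro-lower} shows that, in the worst case and for fixed $k$ and $m$, merely reaching a KKT point takes as many iterations as there are such candidates, up to a constant factor.
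Part~(iii) of Theorem~\ref{thm:intro-upper} also uses a monotonicity argument familiar from supermodular games~\cite{Top79}.

\section{The active-set method on slices of the cube}\label{sec:method}

We use the version of the active-set method in~\cite{BDHM26,DM25}.
It maximizes a continuously differentiable function $f$ over a polytope and maintains a \emph{working set} of tight constraints, which initially contains all of them.
In each iteration, it selects a feasible direction of positive directional derivative that keeps as many working constraints tight as possible.
If the direction leaves a working constraint, one such constraint is dropped.
If all remaining working constraints stay tight, the method moves until the derivative vanishes or a new constraint blocks the step, and a blocking constraint joins the working set.
The method stops when there is no feasible improving direction, that is, at a KKT point.

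On a slice, we run the method inside the affine hull, so the equations always hold and only bounds enter or leave the working set.
A nondegenerate slice is a simple polytope of dimension $d-m$.
Each edge at a vertex arises by releasing one of the $d-m$ tight bounds.

An edge from a vertex $v$ to a neighbor $v'$ is \emph{improving} if $\nabla f(v)^\top(v'-v)>0$, and \emph{worsening} if $\nabla f(v)^\top(v'-v)<0$.
As observed in~\cite{BDHM26}, convexity confines the method to the graph of the polytope.

\begin{lemma}\label{lem:edges}
Let $f$ be convex and let the polytope be simple.
If the active-set method starts at a vertex, then each iteration traverses an improving edge and strictly increases $f$.
The pivot rule may choose any improving edge, and the method stops precisely when there is none.
\end{lemma}

\begin{proof}
The feasible directions at a vertex form a simplicial cone generated by the edges.
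Hence an improving direction exists if and only if an improving edge exists, and the improving directions that leave only one constraint are those of the improving edges.
By convexity, the directional derivative does not decrease along the edge, so the step ends at its other endpoint.
There, the working set again consists of all tight constraints.
\end{proof}

We say that $f$ \emph{holds} a vertex if all edges at this vertex are worsening.
We say that $f$ \emph{forces} a path if, at each vertex of the path except the last, the next edge of the path is improving and all other edges are worsening.
By Lemma~\ref{lem:edges}, the method follows a forced path under every pivot rule.

\section{An unconditional lower bound for active-set}\label{sec:lower}

Both constructions are built from blocks of variables that are raised from $0$ to $1$ one after the other.
Along such a sequence, the sum of the variables increases, while a sum with suitable signs oscillates.
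We use the oscillating sum to drive a smaller instance back and forth.

If the oscillating sum is tied to the smaller instance by an equation, then the block cannot advance unless the smaller instance moves with it.
This gives the extended formulation of Section~\ref{sec:parabola}.
If the two are tied only through the objective, then nothing in the feasible region makes the block wait for the smaller instance.
In Section~\ref{sec:tracks} we enforce the waiting with one additional square and three variables per traversal.
Section~\ref{sec:final} combines the two constructions and treats $\eps<1$.

\subsection{An extended formulation of a parabola by bounds and few equations}\label{sec:parabola}

Fix an integer $q\ge2$.
For $z\in[0,1]^q$, let
\[
\tot(z)\coloneqq\sum_{p=1}^q z_p,\qquad
\alt(z)\coloneqq\sum_{p=1}^q(-1)^{p-1}z_p,\qquad
\wt(z)\coloneqq\sum_{p=1}^q(2p-1)z_p .
\]
A coordinate is \emph{fractional} if it lies in $(0,1)$.
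A vector is \emph{sorted} if it has the form $(1,\dots,1,a,0,\dots,0)$ with $a\in[0,1]$.

\begin{lemma}\label{lem:sort}
Suppose that $z\in[0,1]^q$ has exactly one fractional coordinate, of value $a$, and let
\[
D(z)\coloneqq\wt(z)-\tot(z)^2-a(1-a).
\]
If $z$ is sorted, then $D(z)=0$ and $\alt(z)\in\{a,1-a\}$.
Otherwise, $D(z)\ge2\min\{a,1-a\}$.
\end{lemma}

\begin{proof}
If $z$ is sorted and has $i$ ones, then $\wt(z)=i^2+(2i+1)a=(i+a)^2+a(1-a)$.
Moreover, $\alt(z)=a$ for even $i$ and $\alt(z)=1-a$ for odd $i$.
If $z$ is not sorted, then it can be sorted by a nonempty sequence of swaps of entries $z_p<z_{p+1}$.
Each swap preserves $\tot(z)$ and decreases $\wt(z)$ by $2(z_{p+1}-z_p)\ge2\min\{a,1-a\}$.
\end{proof}

We recursively define slices $\cQ_j$, together with affine functions $X_j$ and $Y_j$ on them.
The first is
\[
\cQ_0\coloneqq[0,1]^{q-1},\qquad
X_0(z)\coloneqq\frac12+\sum_{p=1}^{q-1}z_p,\qquad
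Y_0(z)\coloneqq\frac14+\sum_{p=1}^{q-1}2p\,z_p .
\]
For $j\ge1$, we set
\begin{align*}
\cQ_j&\coloneqq\bigl\{(x,z)\in\cQ_{j-1}\times[0,1]^q\colon q^j\alt(z)=X_{j-1}(x)\bigr\},\\
X_j(x,z)&\coloneqq q^j\tot(z),\\
Y_j(x,z)&\coloneqq q^{2j}\wt(z)-q^jX_{j-1}(x)+Y_{j-1}(x).
\end{align*}
Let $H_j\coloneqq\{\frac12,\frac32,\dots,q^{j+1}-\frac12\}$.

\begin{lemma}\label{lem:Q}
For every $j\ge0$, the following hold.
\begin{enumerate}
\item $\cQ_j$ is a nondegenerate slice of $[0,1]^{(j+1)q-1}$ with $j$ equations.
\item Every vertex of $\cQ_j$ satisfies $X_j\in H_j$, and either $Y_j=X_j^2$ or $Y_j\ge X_j^2+1$.
\item For each $\xi\in H_j$, exactly one vertex of $\cQ_j$ satisfies $X_j=\xi$ and $Y_j=\xi^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$.
A vertex of $\cQ_0$ with $i$ ones has $X_0=i+\frac12$.
If it is sorted, then $Y_0=\frac14+i(i+1)=X_0^2$, and otherwise $Y_0$ is larger by at least $2$.

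Now let $j\ge1$ and $N\coloneqq q^j$.
By~(ii) for $j-1$, the function $X_{j-1}/N$ takes values in $(0,1)$ on all of $\cQ_{j-1}$.
In particular, $\cQ_j$ is nonempty.
Moreover, for every $(x,z)\in\cQ_j$, the number $\alt(z)$ is not an integer, so $z$ has a fractional coordinate.

We claim that $(x,z)\in\cQ_j$ is a vertex if and only if $x$ is a vertex of $\cQ_{j-1}$ and $z$ has exactly one fractional coordinate.
If $z$ has two fractional coordinates, they can be moved in both directions without changing $\alt(z)$.
If $x$ is not a vertex, it can be moved in both directions, and a fractional coordinate of $z$ can compensate.
Conversely, suppose that both conditions hold.
On any segment in $\cQ_j$ with midpoint $(x,z)$, the vector $x$ and the integral coordinates of $z$ are constant, and then the equation fixes the remaining coordinate.
This proves the claim.
The new equation involves new variables, so it is independent of the earlier ones, and~(i) follows.

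For~(ii), let $(x,z)$ be a vertex and let $a$ be the value of the fractional coordinate of $z$.
Write $X'\coloneqq X_{j-1}(x)\in H_{j-1}$ and $Y'\coloneqq Y_{j-1}(x)$.
Since $\alt(z)=X'/N$ differs from $a$ or from $-a$ by an integer, we have $Na\in\{X',N-X'\}\subseteq H_{j-1}$.
Consequently, $X_j=N\tot(z)\in H_j$ and $\min\{a,1-a\}\ge1/(2N)$.
We also get $N^2a(1-a)=NX'-X'^2$, and hence
\begin{equation}\label{eq:excess}
Y_j-X_j^2=N^2D(z)+N^2a(1-a)-NX'+Y'=N^2D(z)+(Y'-X'^2).
\end{equation}
By Lemma~\ref{lem:sort}, the term $N^2D(z)$ is zero if $z$ is sorted, and at least $N$ otherwise.
Together with the induction hypothesis, this proves~(ii).

For~(iii), equation~\eqref{eq:excess} shows that a vertex satisfies $Y_j=X_j^2$ if and only if $z$ is sorted and $Y'=X'^2$.
Given $\xi\in H_j$, there is exactly one sorted $z$ with $N\tot(z)=\xi$.
It has a fractional coordinate $a$ with $Na\in H_{j-1}$, so $N\alt(z)\in H_{j-1}$ by Lemma~\ref{lem:sort}.
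By induction, exactly one vertex $x$ of $\cQ_{j-1}$ has $X'=N\alt(z)$ and $Y'=X'^2$.
\end{proof}

Parts~(ii) and~(iii) identify the lower boundary of the image of $\cQ_m$, which proves the following form of Theorem~\ref{thm:intro-parabola}.

\begin{theorem}\label{thm:parabola}
The lower boundary of the image of the nondegenerate slice $\cQ_m$ under $(X_m,Y_m)$ is the polygonal path through the $q^{m+1}$ points $(\xi,\xi^2)$ with $\xi\in H_m$.
\end{theorem}

For $q\ge3$, some vertices of $\cQ_m$ do not project onto the parabola.
In this respect our formulation is weaker than that of~\cite{BDHM26}.
The gap in Lemma~\ref{lem:Q}(ii) is enough to keep the method away from these vertices.

\subsection{Reversible tracks}\label{sec:tracks}

To nest instances, we need them to run in either direction, depending on a parameter.
The two directions may use different paths.

\begin{definition}\label{def:track}
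A \emph{track} of \emph{order} $k$ and \emph{length} $T$ consists of a nondegenerate slice, two vertices $v^{-1}$ and $v^{1}$ of it, a number $R\ge\frac12$, affine functions $\ell_1,\dots,\ell_k$, and a vector $c$, such that the objectives
\[
F_\delta(x)\coloneqq\Bigl(\ell_1(x)+\frac{3\delta}4\Bigr)^2+\sum_{j=2}^k\ell_j(x)^2+c^\top x\qquad(\delta\in\R)
\]
have the following properties for both $\sigma\in\{-1,1\}$.
\begin{enumerate}[label=(T\arabic*)]
\item We have $\ell_1(v^\sigma)=\sigma R$, and each of $F_0$, $F_\sigma$, and $F_{2\sigma}$ holds $v^\sigma$.
\item $F_\sigma$ forces a path with $T$ edges from $v^{-\sigma}$ to $v^\sigma$ whose inner vertices satisfy $|\ell_1|\le R-1$.
\end{enumerate}
\end{definition}

The extended formulation supplies a track with a single square.

\begin{lemma}\label{lem:base}
There is a track of order $1$ and length $q^{m+1}-1$ on $\cQ_m$.
\end{lemma}

\begin{proof}
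Write $X\coloneqq X_m$, $Y\coloneqq Y_m$, and $N\coloneqq q^{m+1}$.
For $\xi\in H_m$, let $w_\xi$ be the vertex given by Lemma~\ref{lem:Q}(iii).
We set
\[
\ell_1\coloneqq X-\frac N2,\quad c\coloneqq N\nabla X-\nabla Y,\quad R\coloneqq\frac{N-1}2,\quad v^{-1}\coloneqq w_{1/2},\quad v^1\coloneqq w_{N-1/2}.
\]
Then $\nabla F_\delta(w_\xi)=(2\xi+\frac32\delta)\nabla X-\nabla Y$.
Let $v\ne w_\xi$ be any vertex, and write $X(v)=\xi+t$ and $Y(v)=X(v)^2+E$.
By Lemma~\ref{lem:Q}, the number $t$ is an integer, and either $E\ge1$, or else $E=0$, $t\ne0$, and $v=w_{\xi+t}$.
We obtain
\begin{equation}\label{eq:derivative}
\nabla F_\delta(w_\xi)^\top(v-w_\xi)=\tfrac32\delta t-t^2-E .
\end{equation}

For $\delta=\sigma\in\{-1,1\}$, this expression is positive if $v=w_{\xi+\sigma}$, and negative for every other $v$.
If $w_\xi\ne v^\sigma$, then $w_\xi$ does not maximize its own gradient, so it has an improving edge.
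This edge must lead to $w_{\xi+\sigma}$, and all other edges are worsening.
This proves~(T2).

At $v^\sigma$, every other vertex has $\sigma t\le0$.
So~\eqref{eq:derivative} is negative whenever $\sigma\delta\ge0$, which proves~(T1).
\end{proof}

We now add a block of variables that steps the parameter $\delta$ through the values
\[
-2,\ -1,\ 1,\ 2,\ 1,\ -1,\ -2,\ \dots
\]
The variables share one square with the given track, so raising one of them becomes more attractive as the track moves in the direction in which that variable pushes it.
For this reason, a step can be made to wait for the track only if it pushes the track further towards its destination.
The steps from $1$ to $2$ and from $-1$ to $-2$ serve this purpose.
The sequence is symmetric, so the new block can itself be run backward.

\begin{lemma}\label{lem:step}
Suppose that there is a track of order $k$ and length $T$ on $\cP$.
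Then, for every $n\ge1$, there is a track of order $k+1$ and length $n(T+3)$ on $\cP\times[0,1]^{3n}$.
\end{lemma}

\begin{proof}
Let $F_\delta$, $\ell_1$, $R$, and $v^{\pm1}$ belong to the given track.
Set
\[
\eta\coloneqq3\bigl\lceil\sqrt{R+1}\,\bigr\rceil^2\ge2R+3,\qquad\theta\coloneqq\eta+R+\tfrac14 .
\]
We divide the new variables $z_1,\dots,z_{3n}$ into $n$ groups of three.
For $h\in\{1,\dots,n\}$, let $\sigma_h\coloneqq(-1)^{h-1}$ and
\[
(\tau_{3h-2},\tau_{3h-1},\tau_{3h})\coloneqq\sigma_h(1,2,1),\qquad
(\theta_{3h-2},\theta_{3h-1},\theta_{3h})\coloneqq(-\theta,0,\theta).
\]
Define the affine functions
\[
\delta(z)\coloneqq-2+\sum_{p=1}^{3n}\tau_pz_p,\qquad\zeta(z)\coloneqq\sum_{p=1}^{3n}z_p-\frac{3n}2 .
\]
The objectives of the new track, with parameter $\omega$, are
\[
G_\omega(x,z)\coloneqq\Bigl(\zeta(z)+\frac{3\omega}4\Bigr)^2+\frac{F_{\delta(z)}(x)}{3\eta}-\sum_{p=1}^{3n}\Bigl(2p-1-3n+\frac{\theta_p}{2\eta}\Bigr)z_p .
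\]
The middle term is a sum of $k$ squares of affine functions of $(x,z)$ and a linear function.
So $G_\omega$ has the form required for order $k+1$, with $\zeta$ in the role of $\ell_1$.

Let $z^i\in\{0,1\}^{3n}$ be the sorted vector with $i$ ones.
For $i=3h-3,\dots,3h$, the values of $\delta(z^i)$ are $-2\sigma_h,\,-\sigma_h,\,\sigma_h,\,2\sigma_h$, in this order.
We choose
\[
u^{-1}\coloneqq(v^{-1},z^0),\qquad u^1\coloneqq(v^{\sigma_n},z^{3n}),\qquad R'\coloneqq\frac{3n}2
\]
as the endpoints and the constant of the new track.

Consider a vertex $(x,z^i)$ with $|\ell_1(x)|\le R$.
An edge at this vertex either changes $x$ along an edge of $\cP$ or flips one variable $z_p$.
An edge of the first kind is improving or worsening for $G_\omega$ exactly if it is so for $F_{\delta(z^i)}$.
For the second kind, we compute
\begin{equation}\label{eq:partial}
\frac{\partial G_\omega}{\partial z_p}(x,z^i)=2(i-p)+1+\frac{3\omega}2+\frac{\varphi_p}{2\eta},
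\quad\text{where}\quad
\varphi_p\coloneqq\tau_p\Bigl(\ell_1(x)+\frac{3\delta(z^i)}4\Bigr)-\theta_p .
\end{equation}
Since $|\varphi_p|\le\max\{2R+3,\ R+\frac32+\theta\}<2\eta$, the last term of the derivative has absolute value less than~$1$.

We first verify~(T1).
At $u^1$, we have $p\le i$ for all $p$, so~\eqref{eq:partial} is positive for all $\omega\ge0$.
Also, $F_{2\sigma_n}$ holds $v^{\sigma_n}$.
At $u^{-1}$, we have $p\ge i+1$ for all $p$, so~\eqref{eq:partial} is negative for all $\omega\le0$.
Also, $F_{-2}$ holds $v^{-1}$.
Hence all edges at the two endpoints are worsening for the required values of $\omega$.

Next we verify~(T2) for $\omega=1$.
The derivative~\eqref{eq:partial} is positive for $p\le i$ and negative for $p\ge i+2$.
So every flip is worsening, except possibly raising $z_{i+1}$, which has derivative $(\eta+\varphi_{i+1})/(2\eta)$.
Fix a group $h$, write $\sigma\coloneqq\sigma_h$, and suppose that we are at $(v^{-\sigma},z^{3h-3})$.
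The following values come from substituting into~\eqref{eq:partial}.
\[
\begin{array}{c|c|c|c}
i&\delta(z^i)&x&\eta+\varphi_{i+1}\\\hline
3h-3&-2\sigma&v^{-\sigma}&2\eta-\frac54\\[2pt]
3h-2&-\sigma&v^{-\sigma}&\eta-2R-\frac32\\[2pt]
3h-1&\sigma&\text{on the path from $v^{-\sigma}$ to $v^\sigma$}&\sigma\ell_1(x)-R+\frac12
\end{array}
\]
In the first two rows, $F_{\delta(z^i)}$ holds $x$ and the last entry is positive.
So raising $z_{3h-2}$ and then raising $z_{3h-1}$ is forced.
In the third row, $F_\sigma$ forces the path from $v^{-\sigma}$ to $v^\sigma$.
Before the end of this path, we have $\sigma\ell_1(x)\le R-1$, so raising $z_{3h}$ is worsening.
At its end, $F_\sigma$ holds $x$ and the last entry equals $\frac12$, so raising $z_{3h}$ is forced.
After $T+3$ steps we are at $(v^\sigma,z^{3h})$, which is the starting point for group $h+1$ because $\sigma_{h+1}=-\sigma$.
Altogether, $G_1$ forces a path with $n(T+3)$ edges from $u^{-1}$ to $u^1$.

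Finally, let $\omega=-1$.
Now~\eqref{eq:partial} is positive for $p\le i-1$ and negative for $p\ge i+1$.
So every flip is worsening, except possibly lowering $z_i$, which has directional derivative $(\eta-\varphi_i)/(2\eta)$.
Starting from $(v^\sigma,z^{3h})$ with $\sigma=\sigma_h$, we obtain the following values.
\[
\begin{array}{c|c|c|c}
i&\delta(z^i)&x&\eta-\varphi_{i}\\\hline
3h&2\sigma&v^{\sigma}&2\eta-\frac54\\[2pt]
3h-1&\sigma&v^{\sigma}&\eta-2R-\frac32\\[2pt]
3h-2&-\sigma&\text{on the path from $v^{\sigma}$ to $v^{-\sigma}$}&-\sigma\ell_1(x)-R+\frac12
\end{array}
\]
As before, $G_{-1}$ forces us to lower $z_{3h}$ and $z_{3h-1}$, then to follow the path to $v^{-\sigma}$, and then to lower $z_{3h-2}$.
Applying this for $h=n,\dots,1$ gives a forced path with $n(T+3)$ edges from $u^1$ to $u^{-1}$.

On both paths, the first and the last step change $z$.
So all inner vertices have $1\le i\le3n-1$, that is, $|\zeta|\le R'-1$.
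\end{proof}

\subsection{Active-set on nested tracks}\label{sec:final}

We can now prove Theorem~\ref{thm:intro-lower}, with some additional information on the instance.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $m\ge0$, and $q\coloneqq\lfloor(d+1)/(3k+m-2)\rfloor\ge2$.
There are a nondegenerate slice $\cP\subseteq[0,1]^d$ with $m$ equations, affine functions $\tilde\ell_1,\dots,\tilde\ell_k$ that are positive on $\cP$, and a path in $\cP$ with at least $q^{k+m}-1$ edges, such that the following holds.
For every $\eps\in(0,1]$, there is a vector $c_\eps$ for which
\[
f_\eps(x)\coloneqq\sum_{j=1}^k|\tilde\ell_j(x)|^{1+\eps}+c_\eps^\top x
\]
forces this path, and the first vertex of the path is a shadow vertex.
Hence the active-set method, started at this vertex, needs at least $q^{k+m}-1$ iterations under every pivot rule.
For rational $\eps$, all data are rational and have encoding length polynomial in $d$ and in the encoding length of $\eps$.
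\end{theorem}

\begin{proof}
Take the track of Lemma~\ref{lem:base} and apply Lemma~\ref{lem:step} $k-1$ times with $n=q$.
Each application multiplies $T+1$ by at least $q$.
The result is a track of order $k$ and length at least $q^{k+m}-1$, on a slice with $m$ equations and
\[
(m+1)q-1+3q(k-1)=q(3k+m-2)-1\le d
\]
variables.
We pad it to $d$ variables by adding variables that have coefficient $-1$ in $c$, occur nowhere else, and stay at $0$.
In each application of Lemma~\ref{lem:step}, the number $3\eta$ is the square of an integer.
So all data are rational, and their encoding length is polynomial in $d$.

Write $F_1=\sum_{j=1}^kL_j^2+c^\top x$, where $L_1\coloneqq\ell_1+\frac34$ and $L_j\coloneqq\ell_j$ for $j\ge2$.
This function forces a path from $v^{-1}$ to $v^1$ of the required length.
For a number $\kappa>0$ with $|\kappa L_j|\le\frac12$ on $\cP$ for all $j$, define
\[
\tilde\ell_j\coloneqq1+\kappa L_j,\qquad
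\alpha\coloneqq\frac{\eps(1+\eps)\kappa^2}2,\qquad
c_\eps\coloneqq\alpha c-(1+\eps)\kappa\sum_{j=1}^k\nabla L_j .
\]
On $\cP$, we then have
\[
\frac1\alpha\nabla f_\eps-\nabla F_1=2\sum_{j=1}^k\Bigl(\frac{(1+\kappa L_j)^\eps-1}{\eps\kappa}-L_j\Bigr)\nabla L_j .
\]
By Taylor's theorem, the $j$th expression in parentheses has absolute value at most $2\kappa L_j^2$, for all $\eps\in(0,1]$.
The statement that $F_1$ forces the path consists of finitely many strict inequalities.
They remain valid for $f_\eps$ if $\kappa$ is small enough, independently of $\eps$.
Their slacks are nonzero rational numbers of polynomial encoding length, so $\kappa$ can be chosen to have polynomial encoding length too.

Finally, $F_0$ holds $v^{-1}$, so $v^{-1}$ maximizes $\nabla F_0(v^{-1})^\top x$ over $\cP$.
The vector $\alpha\nabla F_0(v^{-1})$ lies in $\alpha c+\spn\{\nabla L_j\}_j=c_\eps+\spn\{\nabla\tilde\ell_j\}_j$.
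Thus $v^{-1}$ is a shadow vertex, and Lemma~\ref{lem:edges} completes the proof.
\end{proof}

\begin{remark}
For $m=0$, exactly one partial derivative has the wrong sign at each vertex of the path before the last, and none vanishes.
So the bound also applies to methods that may flip any set of such coordinates at once, and to the Frank--Wolfe method with exact line search.
\end{remark}

\section{An upper bound for a shadow vertex rule}\label{sec:upper}

The idea is to stay among the vertices that are optimal for some vector of $\cG$, since there are few of them.
Ties could make this set large, so we first translate $\cG$ slightly.
We say that a vertex \emph{maximizes} a vector $r$ if it maximizes $r^\top x$ over the polytope.

\begin{lemma}\label{lem:closed}
Let $\cP\subseteq\R^d$ be a polytope, let $\cG\subseteq\R^d$ be an affine subspace, and let $v^0$ be a vertex that maximizes some vector of $\cG$.
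Then $\cG$ has a translate $\cG'$ such that the set $V$ of vertices that uniquely maximize some vector of $\cG'$ has the following properties.
It contains $v^0$, and if $v\in V$ does not maximize $u\in\cG$, then $v$ has a neighbor $v'\in V$ with $u^\top(v'-v)>0$.
\end{lemma}

\begin{proof}
For any two edge directions $e,e'$ at a common vertex, consider the subspace of all vectors in $\spn\{e,e'\}$ that are orthogonal to every vector of $\cG$.
Finitely many lines arise in this way.
The vectors uniquely maximized by $v^0$ form a nonempty open set, so we can choose such a vector $w$ that is orthogonal to none of these lines.

For each vertex, the numbers $\lambda>0$ for which it uniquely maximizes some vector of $\cG+\lambda w$ form an interval.
Choose $\lambda_0>0$ such that each of these intervals either contains $(0,\lambda_0)$ or is disjoint from it.
Then all translates $\cG+\lambda w$ with $0<\lambda<\lambda_0$ give the same set $V$, and we let $\cG'$ be one of them.
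By the choice of $w$, we have $v^0\in V$.

Now suppose that $v\in V$ does not maximize $u\in\cG$.
The pairs $(r',\lambda)\in\cG\times(0,\lambda_0)$ for which $v$ uniquely maximizes $r\coloneqq r'+\lambda w$ form a nonempty relatively open set.
For such a pair, let $r_t\coloneqq(1-t)r+tu$.
For $t\in[0,1)$, this vector lies in $\cG+(1-t)\lambda w$.

Let $e$ be an edge direction at $v$, so that $r^\top e<0$.
If $u^\top e\le0$, then $r_t^\top e<0$ for all $t\in[0,1)$.
If $u^\top e>0$, which happens for at least one $e$, then $r_t^\top e$ changes sign at some $t_e\in(0,1)$.
Two distinct edges of the second kind have $t_e=t_{e'}$ if and only if $r$ is orthogonal to
\[
y\coloneqq\frac{e}{u^\top e}-\frac{e'}{u^\top e'}\ne0 .
\]
If this held for all pairs $(r',\lambda)$, then $y$ would be orthogonal to $\cG$ and to $w$.
Since $e$ is not orthogonal to $\cG$, the vector $y$ would span one of the lines above, contrary to the choice of $w$.
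We can therefore choose $(r',\lambda)$ such that the numbers $t_e$ are distinct.

Let $t_e$ be the smallest of them.
The face that maximizes $r_{t_e}$ is exactly the edge in direction $e$.
For $t$ slightly larger than $t_e$, the other endpoint $v'$ of this edge uniquely maximizes $r_t$.
Hence $v'\in V$ and $u^\top(v'-v)>0$.
\end{proof}

\begin{lemma}\label{lem:count}
In a nondegenerate slice of $[0,1]^d$ with $m$ equations, at most $\binom dm\Phi_k(d-m)$ vertices uniquely maximize a vector of a given affine subspace of dimension at most $k$.
\end{lemma}

\begin{proof}
Fix the set $\beta$ of the $m$ fractional coordinates of a vertex $v$.
The corresponding submatrix $B_\beta$ is invertible.
For $i\notin\beta$, the reduced cost $r_i-r_\beta^\top B_\beta^{-1}B_i$ is an affine function of $r$, where $B_i$ is the $i$th column of $B$.
If $v$ uniquely maximizes $r$, then this function is positive when $v_i=1$ and negative when $v_i=0$.
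So $v$ is determined by $\beta$ and the signs of $d-m$ affine functions.
Since $d-m$ hyperplanes divide a space of dimension at most $k$ into at most $\Phi_k(d-m)$ regions~\cite{Buck43}, the claim follows.
\end{proof}

The next theorem restates Theorem~\ref{thm:intro-upper}.

\begin{theorem}\label{thm:upper}
Let $f(x)=g(\ell_1(x),\dots,\ell_k(x))+c^\top x$, with $g$ convex and continuously differentiable, and let $\cP$ be a nondegenerate slice of $[0,1]^d$ with $m$ equations.
Under a suitable pivot rule, the active-set method finds a KKT point of $f$ on $\cP$ in fewer than
\begin{enumerate}
\item $\binom dm\Phi_k(d-m)$ iterations from a shadow vertex;
\item $\binom dm\Phi_{k+1}(d-m)$ iterations from any vertex;
\item $d+2^k\Phi_k(d)$ iterations from any vertex, if $m=0$ and $g(y)=\sum_jg_j(y_j)$ with convex $g_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
For~(i), apply Lemma~\ref{lem:closed} to the space $\cG$ in~\eqref{eq:G}, which contains every gradient of $f$.
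If $v\in V$ is not a KKT point, then the lemma, with $u=\nabla f(v)$, gives an improving edge to another vertex of $V$.
The pivot rule always takes such an edge.
By Lemma~\ref{lem:edges}, no vertex is visited twice, and Lemma~\ref{lem:count} bounds $|V|$.

For~(ii), use $\spn\{c,\nabla\ell_1,\dots,\nabla\ell_k\}$ in place of $\cG$.
This space has dimension at most $k+1$ and contains the zero vector, which every vertex maximizes.

For~(iii), let $e^i$ be the direction of the edge that flips coordinate $i$ at the starting vertex.
Partition the coordinates into classes $C_1,\dots,C_{2^k}$ according to the signs of the $k$ numbers $\nabla\ell_j^\top e^i$, counting zero as positive.
The rule works in $2^k$ rounds and maintains the following invariant.
Before round $t$, the coordinates in $C_t,C_{t+1},\dots$ have their initial values, and no flip of a coordinate in $C_1\cup\dots\cup C_{t-1}$ is improving.

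Let $x$ be the vertex at the beginning of round $t$.
Let $r\coloneqq\nabla f(x)$ and $I\coloneqq\{i\in C_t\colon r^\top e^i>0\}$.
We first flip the coordinates in $I$ one by one.
To see that all these steps are improving, let $x'$ be the vertex reached after some of them.
For each $j$, the numbers $\nabla\ell_j^\top e^i$ with $i\in I$ are all nonnegative or all negative.
Since $g_j'$ is nondecreasing, every $i\in I$ satisfies
\[
\nabla f(x')^\top e^i-r^\top e^i=\sum_{j=1}^k\bigl(g_j'(\ell_j(x'))-g_j'(\ell_j(x))\bigr)\,\nabla\ell_j^\top e^i\ge0 .
\]

After these flips, the current vertex maximizes $r\in\cG$ over the face on which the coordinates in $C_{t+1},C_{t+2},\dots$ keep their initial values.
This face is a cube, and the current vertex is a shadow vertex of it.
By~(i), fewer than $\Phi_k(d)$ further iterations lead to a vertex with no improving edge inside the face.
This restores the invariant.

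After the last round, no flip is improving.
The sets $I$ of different rounds are disjoint, so they account for at most $d$ iterations in total.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:tradeoff} and~\ref{cor:cube}]
For $s=k+m\le d/6$, we have $q\ge\lfloor d/(3s)\rfloor\ge\max\{2,d/(6s)\}$.
Theorem~\ref{thm:lower} then gives the stated lower bound.
It also shows that the number of iterations is not polynomially bounded if $s$ is unbounded, because $q^s\ge\min\{(\sqrt d/6)^s,2^{\sqrt d}\}$.
In the other direction,
\[
\binom dm\Phi_k(d-m)=\sum_{i=0}^k\binom d{m+i}\binom{m+i}m\le2^s\Phi_s(d)\le\Bigl(\frac{2ed}s\Bigr)^s,
\]
and Theorem~\ref{thm:upper}(ii) is polynomial for bounded $s$.
This proves Corollary~\ref{cor:tradeoff}.

Up to an additive constant, a convex quadratic with a Hessian of rank at most $k$ is a sum of $k$ squares of linear functions and a linear function.
So Theorem~\ref{thm:upper}(iii) and Theorem~\ref{thm:lower}, with $m=0$ and $\eps=1$, give the bound $\Theta(d^k)$.
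For $d\ge2$, the choice $k=\lfloor(d+7)/9\rfloor$ yields $q\ge3$, and hence the exponential bound.
\end{proof}

\begin{remark}
Lemma~\ref{lem:closed} applies to every polytope.
In the proof of Theorem~\ref{thm:upper}(ii), the vertices in $V$ uniquely maximize vectors from a linear space of dimension at most $k+2$, so they project to distinct vertices of a shadow of that dimension.
Hence, on any simple polytope, a lower bound for all pivot rules with one nonlinear term is at most the number of vertices of some shadow of dimension at most three.
In this sense, an exponentially large shadow, as in~\cite{BDHM26}, is unavoidable.
\end{remark}

\section{Future research}

Our lower bound requires $k\ge1$ and a convex objective.
It says nothing about the simplex method, or about the question on concave quadratics raised in~\cite{BDHM26}.

Within our setting, a factor of order $d$ remains between the bounds in two cases, both for starting vertices that are not shadow vertices.
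The proof of Theorem~\ref{thm:upper}(iii) avoids this factor by flipping many coordinates that do not obstruct each other.
That argument uses both the absence of equations and the separability of $g$.

\begin{question}
For fixed $k\ge1$ and $m\ge1$, is there a pivot rule that needs only $O(d^{k+m})$ iterations from every vertex of a nondegenerate instance of~\eqref{eq:LP}?
For $m=0$, do $O(d^k)$ iterations suffice from every vertex when $g$ is not separable?
\end{question}

For convex quadratics of unrestricted rank on the hypercube, Corollary~\ref{cor:cube} gives the base $3^{1/9}$, while the instances of~\cite{BDHM26,DM25} force the method through all vertices.

\begin{question}
Can a convex quadratic force a path of length $2^{(1-o(1))d}$ on $[0,1]^d$?
\end{question}

\end{document}
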